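# Scheduled Polyhedra of Fixed Complexity for Near-Exact Estimation and Constrained Output Feedback of LPV Systems with Measured Parameters

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under bounded disturbances, the set of states compatible with the measurements carries all the information that a constrained controller needs, but its description grows with time. This paper shows that a polyhedron of fixed complexity can replace it at an arbitrarily small loss. We consider discrete-time linear parameter-varying systems with $n$ states, a measured parameter, and polytopic bounds on the initial state, disturbance and noise. For every $\varepsilon\in(0,1]$ we construct at most $(2/\varepsilon)^{c_n}$ facet normals per step, scheduled recursively by the parameter and independent of inputs and outputs. At all times and for every measurement record, the resulting linear programming observer contains the exact set and lies inside the exact set for bounds enlarged by the margin $\varepsilon$. The exponent $c_n$ depends only on $n$, and neither stability nor detectability is assumed. Suppose that, under the enlarged bounds, some causal controller meets polyhedral state, amplitude and rate constraints and attains an ultimate bound by a prescribed time. Then a finite-dimensional incremental law driven by this observer does so under the original bounds. Examples show that constant normals cannot give the estimation guarantee and that $c_n\ge n-1$. The results are structural: they assume exact arithmetic, our exponent is large, and we do not bound the cost of evaluating the control law.

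## 1 Introduction

A controller that must respect hard constraints from noisy partial measurements has to account for every state that the measurements leave possible. The set of these states has been studied since Witsenhausen [1] and Schweppe [2]. It is a sufficient statistic for worst-case control [3], and it underlies both the separation theorem of Shamma and Tu [4] and the theory of invariance under output feedback [5]. Unlike the Kalman filter, however, its recursion has no fixed size. With polytopic bounds, new facets appear at every step.

Implementable designs therefore fix the complexity of their sets in advance. For Linear Parameter-Varying (LPV) systems with control rate constraints, Ernesto, Castelan and Lucia [6], building on [7], use bilinear programming to compute an incremental law together with an invariant polyhedron of prescribed *set complexity* $l_r$. Recursive estimators use ellipsoids [2], parallelotopes [8], zonotopes [9] or reduced constrained zonotopes [10]. They guarantee containment of the state, and some guarantee boundedness under detectability assumptions. For detectable time-invariant systems, [11] keeps the distance to the exact set bounded. Houska [12] approximates constrained dual control using polytopic information sets.

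The obstacle to a guarantee of *accuracy* is the wrapping effect: each simplification is inherited by all later steps. Without measurements, it can be reduced by zonotope cascades [13] and avoided for time-invariant dynamics [14]. In the streaming literature, Chan [15] approximates convex hulls with memory independent of the stream length, and [16] treats sums of segments with memory polylogarithmic in that length. An observer must alternate sums with intersections whose positions depend on the data, and those results do not cover this.

The design in [6] leaves two questions open. How large must $l_r$ be, and how much does a controller of bounded complexity lose against an arbitrary one? In [6] the measured parameter schedules the gains, while the facet normals remain constant. We show that both questions have a universal answer if the parameter schedules the normals and the measurements move only the offsets. A set complexity that depends only on $n$ and $\varepsilon$ reproduces the exact observer up to the margin $\varepsilon$ (Theorem 1). Up to the same margin, it loses nothing in constrained control (Theorem 2). Our polyhedra are moving state enclosures and our control law is nonlinear, so we make no optimality claim for the linear laws of [6].

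Several ingredients come from elsewhere. Updating offsets by linear programming is the template method of [17]. Projecting old data into a lower dimension follows Chan [15]. Averaging over shifted cuts adapts the shifting technique of [18]. The hierarchy of bounded depth is similar in spirit to Simon's factorization forests [19].

Section 2 collects facts on polyhedra, and Section 3 states the problem and reformulates it for chains of convex relations. Section 4 gives the results, Section 5 two examples that delimit them, and Section 6 the conclusions. The longer proofs are in Appendix A.

NOTATION: Sums of sets are Minkowski sums, and $\mathbf 1$ is a vector of ones. Vector inequalities are componentwise. A polytope is a bounded polyhedron. A *body* is a polytope that is symmetric about the origin and has nonempty interior. Constants in $O(\cdot)$ depend only on the dimensions of the spaces involved, which are bounded in terms of $n$. Operation counts refer to exact arithmetic and comparisons of real numbers.

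## 2 Preliminaries

### 2.1 On links and polyhedral hulls

A *link* is a polyhedron in a product of two spaces. Links are composed from left to right:
$$R*S=\{(x,z):(x,y)\in R,\ (y,z)\in S\text{ for some }y\}.$$
For a set $F$, we write $F*R$ for its image under $R$. Directly from the definition,
$$(R*S)+(R'*S')\subseteq(R+R')*(S+S'),\qquad t(R*S)=(tR)*(tS)\quad(t>0).\tag{1}$$

For a matrix $L$ with rows $L_i$, put $\operatorname{hull}_L(S)=\{z:Lz\le\rho\}$, where $\rho_i=\sup_{z\in S}L_iz$. The hull of the empty set is empty. This operation is monotone and commutes with translations.

**Lemma 1.**

(i) A coordinate projection of $\{z\in\mathbb R^d:Lz\le\rho\}$, where $L$ has $l\ge2$ rows, is described by $l^{O(1)}$ inequalities whose normals depend only on $L$.

(ii) For every body $T\subset\mathbb R^d$ there is a basis of vertices of $T$ in which $T\subseteq[-1,1]^d\subseteq dT$.

(iii) For every body $T$ and $0<\delta\le1$ there is a matrix $L$ with $(2/\delta)^{O(1)}$ rows such that $\operatorname{hull}_L(R)\subseteq R+\delta T$ for all polytopes $R\subseteq T$.

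**Proof:** Part (i) is Fourier–Motzkin elimination. For (ii), choose $d$ vertices of largest absolute determinant and apply Cramer's rule. For (iii), work in this basis. Take as rows the signed coordinate functionals and a $\delta/(2d)$-net of the $\ell_1$ unit ball, in the $\ell_1$ norm. A point $z$ of the hull lies in the cube, so $f\cdot z\le\max_{x\in R}f\cdot x+\delta/d$ whenever $\|f\|_1\le1$. Hence $z\in R+(\delta/d)[-1,1]^d\subseteq R+\delta T$. $\Box$

### 2.2 Extended Farkas' lemma

**Lemma 2** (see [20]). A nonempty polyhedron $\{z:L_1z\le\rho_1\}$ is contained in $\{z:L_2z\le\rho_2\}$ if and only if $HL_1=L_2$ and $H\rho_1\le\rho_2$ for some nonnegative matrix $H$.

## 3 Problem presentation

Consider the system
$$x_{k+1}=A(\alpha_k)x_k+B(\alpha_k)u_k+B_p(\alpha_k)p_k,\qquad y_k=C(\alpha_k)x_k+D_\eta(\alpha_k)\eta_k,\tag{2}$$
with $x_k\in\mathbb R^n$. The parameter $\alpha_k$ takes values in an arbitrary set and becomes known at time $k$. The matrices may depend on it in any way. The unknown signals lie in nonempty polytopes:
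$$x_0\in\mathcal X_0,\qquad p_k\in\mathcal P=\{p:Pp\le\mathbf 1\},\qquad\eta_k\in\mathcal N=\{\eta:N\eta\le\mathbf 1\}.\tag{3}$$

To *enlarge the bounds by the margin $\varepsilon$* is to replace each polytope $S$ in (3) by $S+\frac\varepsilon2(S-S)$. For symmetric $S$ this is $(1+\varepsilon)S$. Given a record $(\alpha_j,y_j)_{j\le k}$, $(u_j)_{j<k}$, let $\mathcal I_k^\varepsilon$ be the set of states $x_k$ compatible with it under the enlarged bounds. Thus $\mathcal I_k^0$ is the exact estimate.

The control specification is
$$(x_k,u_k)\in\Xi_k,\qquad u_k-u_{k-1}\in\mathcal U_{\rm rate}\qquad(k\ge0),\tag{4}$$
where $u_{-1}$ is given. Here $\Xi_k=\mathcal X\times\mathcal U$ before a prescribed time $k^*$, and from then on $\Xi_k$ equals an ultimate bound $\Xi^{\rm ub}\subseteq\mathcal X\times\mathcal U$. These sets are polyhedra, not necessarily symmetric, and $\mathcal U$ is bounded.

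**Definition 1.** A *causal law* makes $u_k$ an arbitrary function of $(\alpha_j,y_j)_{j\le k}$. It is *admissible with margin $\varepsilon$* if (4) holds for all parameter sequences and all signals within the enlarged bounds.

**Problem 1.** Given $\varepsilon$, find a recursion for polyhedra $\Lambda_k=\{x:\mathbb L_kx\le\rho_k\}$, with a fixed number $l_r$ of rows, such that $\mathcal I_k^0\subseteq\Lambda_k\subseteq\mathcal I_k^\varepsilon$. Find also an incremental law that sees the outputs only through $\rho_k$, and that is admissible with margin $0$ whenever some causal law is admissible with margin $\varepsilon$.

### 3.1 Alternative formulation

Evaluate $A,B,B_p$ at $\alpha_{k-1}$ and $C,D_\eta$ at $\alpha_k$, and define
$$\begin{aligned}
R_0&=\{x\in\mathcal X_0:\ y_0-Cx\in D_\eta\mathcal N\},\\
R_k&=\{(x,x_+):\ x_+-Ax-Bu_{k-1}\in B_p\mathcal P,\ \ y_k-Cx_+\in D_\eta\mathcal N\}.
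\end{aligned}\tag{5}$$
Define $T_k$ by the same formulas, with zero input and output and with each polytope $S$ of (3) replaced by $S-S$. Then $R_k-R_k\subseteq T_k$, and $T_k$ depends only on $(\alpha_{k-1},\alpha_k)$.

**Definition 2.** A *chain model* is a sequence of symmetric polyhedra $T_0\subseteq\mathbb R^n$ and $T_k\subseteq\mathbb R^n\times\mathbb R^n$, containing the origin, for which every $T_0*\dots*T_k$ is bounded. An *instance* is a sequence of polyhedra with $R_k-R_k\subseteq T_k$. A *centered instance* is a sequence of polyhedra with $0\in R_k\subseteq T_k$.

We write
$$R_k[a]=R_k+aT_k,\qquad R_{s:t}[a]=R_s[a]*\dots*R_t[a],\qquad T_{s:t}=T_s*\dots*T_t.$$
By (1),
$$R_{s:t}[a]+b\,T_{s:t}\subseteq R_{s:t}[a+b].\tag{6}$$
For the plant, $R_{0:k}[0]=\mathcal I_k^0$ and $R_{0:k}[\varepsilon/2]\subseteq\mathcal I_k^\varepsilon$.

## 4 Main results

The observer is the tightest recursion with given normals:
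$$\Lambda_0=\operatorname{hull}_{\mathbb L_0}(R_0),\qquad\Lambda_k=\operatorname{hull}_{\mathbb L_k}(\Lambda_{k-1}*R_k).\tag{7}$$
Each step solves one linear program per row. The normals are supplied by a *scheduler*. This is a deterministic algorithm that reads the model one step at a time, and whose memory and work per step are bounded in terms of the dimension, the accuracy and the largest description size of a single $T_k$.

### 4.1 Scheduled normals

**Proposition 1.** For every $n$ there is a constant $c_n'$ with the following property. For each $0<\varepsilon\le1$, one scheduler produces matrices $\mathbb L_k$ with at most $(2/\varepsilon)^{c_n'}$ rows such that, for every chain model in $\mathbb R^n$, every instance and every $k$, the sets (7) satisfy
$$R_{0:k}[0]\subseteq\Lambda_k\subseteq R_{0:k}[\varepsilon].$$

**Proof:** In Appendix A. $\Box$

The proof divides time into epochs, within which the accumulated disturbance is small compared with the precision of the measurements. There, sums and intersections almost commute and can be accumulated together. An epoch ends when some direction has been both measured and disturbed. At a price paid only within that epoch, one dimension of the past can then be forgotten. This permits an induction on $n$, and averaging over the epochs chosen for forgetting makes the price small.

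**Theorem 1.** For every $n$ there is a constant $c_n$ with the following property. For each system (2)–(3) and each $0<\varepsilon\le1$, there are matrices $\mathbb L_k$ with $l_r\le(2/\varepsilon)^{c_n}$ rows, depending only on $\alpha_0,\dots,\alpha_k$, such that
$$\mathcal I_k^0\subseteq\Lambda_k\subseteq\mathcal I_k^\varepsilon\tag{8}$$
for all $k$ and all parameter, input and output records. The matrices are generated recursively, with memory and work per step bounded independently of $k$ and of the parameter sequence.

**Proof:** Apply Proposition 1 to (5) with accuracy $\varepsilon/2$. Repeat rows, if necessary, to make their number constant. $\Box$

**Remark 1.** The bound on $l_r$ does not involve the system matrices, the number of inputs or outputs, or the number of facets in (3). The guarantee is a backward error bound: every retained state is explained by signals within the enlarged bounds. It also covers inconsistent records, since $\Lambda_k$ is empty whenever no such explanation exists. It is not a relative error bound on $\mathcal I_k^0$, which may be a single point.

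**Remark 2.** By Lemma 2, for $k\ge1$ and nonempty $\Lambda_k$, the vector $\rho_k$ is the row-wise minimum of
$$H\rho_{k-1}+(\mathbb L_k-KC)Bu_{k-1}+Ky_k+H_p\mathbf 1+H_\eta\mathbf 1$$
over all $K$ and all nonnegative $H,H_p,H_\eta$ with
$$H\mathbb L_{k-1}=(\mathbb L_k-KC)A,\qquad H_pP=(\mathbb L_k-KC)B_p,\qquad H_\eta N=-KD_\eta.$$
These are scheduled counterparts of the invariance relations in [6], and they do not involve the inputs or outputs.

### 4.2 Constraints fulfilment

Let $\zeta_k$ be the memory of the scheduler, including $\alpha_k$ and $\mathbb L_k$. When $\Lambda_k\ne\emptyset$, call $(k,\zeta_k,\rho_k,u_{k-1})$ a *position*. An input $u$ is *certified* at this position if
$$\Lambda_k\times\{u\}\subseteq\Xi_k,\qquad u-u_{k-1}\in\mathcal U_{\rm rate}.\tag{9}$$
By Lemma 2 this is a linear feasibility condition.

Consider the following game of perfect information. The controller chooses $u_k$. An opponent then chooses any $(\alpha_{k+1},y_{k+1})$ for which (7) gives a nonempty set, which determines the next position. An input is *safe* if it is the first move of a strategy all of whose moves are certified. The set of safe inputs depends only on the position, and is denoted by $\mathcal A_k(\zeta_k,\rho_k,u_{k-1})$.

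### 4.3 Proposed solution

The control law applies the smallest safe increment:
$$u_k=u_{k-1}+\arg\min\{\|v\|_2:\ u_{k-1}+v\in\mathcal A_k(\zeta_k,\rho_k,u_{k-1})\}.\tag{10}$$

**Theorem 2.** Use the normals of Theorem 1. The sets $\mathcal A_k$ are compact and convex. If some causal law is admissible with margin $\varepsilon$, then (10) is well defined along every closed-loop trajectory of (2)–(3), and it is admissible with margin $0$.

**Proof:** In Appendix A. $\Box$

Theorems 1 and 2 solve Problem 1. The competing law may be discontinuous and may remember the entire record. The law (10) does not refer to it, and retains from the input and output history only $l_r$ offsets and the last input.

## 5 Examples

### 5.1 Example 1 - The normals must be scheduled

Take the classical example of wrapping, $x_{k+1}=Jx_k$. Here $J$ is a planar rotation by an irrational multiple of $\pi$, $\mathcal X_0=[-1,1]^2$, and there are no measurements. The sets $\mathcal I_k^\varepsilon$ are uniformly bounded and contain the unit disk.

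Suppose that $\mathbb L_k=\mathbb L$ for all large $k$ and that the sets (7) stay uniformly bounded. Then $\Lambda^*=\{x:\mathbb Lx\le\liminf\rho_k\}$ is a polygon containing the unit disk. An interior point $x$ belongs to $\Lambda_k$ for all large $k$. Hence so does $Jx$, which gives $J\Lambda^*\subseteq\Lambda^*$. The polygon must then contain the whole circle about the origin through its farthest vertex, which is impossible.

Thus no constant matrix, of any size, gives (8) with any margin. Since the parameter is constant here, the same holds for normals given by a fixed function of a finite window of parameter values.

### 5.2 Example 2 - A lower bound on the set complexity

Let $n\ge2$, $b=2\sqrt n$, $\mathcal X_0=[-1,1]^n$, $D_\eta=I$ and $\mathcal N=[-b,b]^m$. Let $C$ have unit rows $C_1,\dots,C_m$ at pairwise angles of at least $4b\varepsilon$. For small $\varepsilon$, one can take $m$ of order $\varepsilon^{-(n-1)}$.

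Let $y_0$ have entry $-b$ in position $i$ and zeros elsewhere. Then $\mathcal I_0^0=\mathcal X_0\cap\{C_ix\le0\}$ and $\mathcal I_0^\varepsilon\subseteq\{C_ix\le b\varepsilon\}$. By (8), some normalized row $f$ of $\mathbb L_0$ must cut off the point $2b\varepsilon C_i^\top$. Since $\mathcal I_0^0$ contains the unit ball of $\ker C_i$,
$$2b\varepsilon\,(f\cdot C_i)>\|f-(f\cdot C_i)C_i\|_2.$$
So $f$ makes an angle smaller than $2b\varepsilon$ with $C_i$, and different indices $i$ require different rows. Hence $l_r\ge m$ and $c_n\ge n-1$.

## 6 Conclusion

For LPV systems with measured parameters and polytopic bounds, exact set-valued estimation and constrained output feedback have finite-dimensional versions that lose only an arbitrary margin. The set complexity depends only on the state dimension and on that margin. The exponent obtained here is much larger than the lower bound $n-1$. Its optimal value, the effect of rounding errors, and the efficient evaluation of (10) remain open.

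## Appendix A

### Conventions for the proof of Proposition 1

Let $1/\delta\ge30$ be an integer. All instances are centered until the last part of the proof.

A set that depends on the instance is *scheduled* at time $k$ if it equals $\{z:Lz\le\rho\}$, where $L$ has $\delta^{-O(1)}$ rows and is produced by a scheduler from the model up to time $k$. By Lemma 1(i), this property survives a bounded number of products, sums, compositions, and images or preimages under linear maps known to the scheduler. It also survives intersections of $\delta^{-O(1)}$ sets.

An *$a$-enclosure* is a sequence of scheduled sets with
$$R_0\subseteq F_0,\qquad F_{k-1}*R_k\subseteq F_k,\qquad F_k\subseteq R_{0:k}[a].$$
If (7) is run with the normals of an enclosure, then $\Lambda_k\subseteq F_k$ by induction. Enclosures are therefore only comparison sets, and their offsets need not be computed.

A class of models is *tame* if, for every $\delta$, one scheduler provides $\delta$-enclosures for all centered instances of its models. After rescaling $\delta$, it suffices to provide $O(\delta)$-enclosures.

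We first treat a commutative problem. For subsets of $\mathbb R^r\times\mathbb R^q$, put
$$R\boxplus S=\{(x,w+w'):(x,w)\in R,\ (x,w')\in S\}.$$
The neutral element is $\mathbb R^r\times\{0\}$. A *parallel model* is a sequence $T_k=D_k\times W_k$, $k\ge1$, of products of bodies. Centered instances, enclosures and tameness are defined as above, with $\boxplus$ in place of $*$, starting from the neutral element. Inclusion (6) still holds, and
$$T_{1:k}=\Delta_k\times\Sigma_k,\qquad\Delta_k=\bigcap_{j\le k}D_j,\qquad\Sigma_k=\sum_{j\le k}W_j.$$

For a tame class, the scheduler can itself run the hull recursion on the instance $R=T$. Intersecting the result with its negative and projecting, it obtains bodies with $\delta^{-O(1)}$ facets such that
$$\Delta_k\subseteq\hat\Delta_k\subseteq2\Delta_k,\qquad\Sigma_k\subseteq\hat\Sigma_k\subseteq2\Sigma_k.\tag{11}$$
Our schedulers use these *surrogates*, and never store $\Delta_k$ or $\Sigma_k$.

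### Parallel models

**Lemma 3.** The parallel models with $D_k=D=[-1,1]^r$ and $W_k=\prod_{i=1}^q[-m_{ki},m_{ki}]$ form a tame class.

**Proof:** *The normals.* Put $M_{ki}=\sum_{j\le k}m_{ji}$. Let $\Gamma_{ki}$ consist of $0$ and, with both signs, those terms of a two-sided geometric progression of ratio $1+\delta$ that lie in the window $[\delta/M_{ki},1/M_{ki}]$. The progression is kept from step to step. It is started anew from $1/M_{ki}$ only at $k=1$, or when the window is disjoint from the preceding one. Then:

(a) if $\varphi\in\Gamma_{ti}$, $k\le t$ and $|\varphi|M_{ki}\ge\delta$, then $\varphi\in\Gamma_{ki}$;

(b) every $\varphi$ with $|\varphi|\le1/M_{ki}$ is within $\delta/M_{ki}$ of $\Gamma_{ki}$.

Let $\mathcal G=\{g\in\delta^2\mathbb Z^r:\|g\|_\infty\le2q/\delta+1\}$. At time $k$, use the functionals $f\cdot w-g\cdot x$ with $f\in\prod_i\Gamma_{ki}$ and $g\in\mathcal G$. Add the signed coordinate functionals, and the rows of Lemma 1(iii) for $D$, acting on $x$. Let $Q_k$ be the hull of $Q_{k-1}\boxplus R_k$. We may start from $Q_0=D\times\{0\}$, and then $Q_k\subseteq D\times\Sigma_k$.

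*Multipliers.* Fix $(\bar x,\bar w)\in Q_t$. Offsets of rows that act only on $x$ never increase. Hence every $R_k$, $k\le t$, contains a point whose $x$-part is within $\delta$ of $\bar x$ in the maximum norm. Define the nonempty sets
$$Y_k=\{w:(x,w)\in R_k\text{ for some }x\text{ with }\|x-\bar x\|_\infty\le2\delta\}.$$
It suffices to prove that $\bar w\in\sum_kY_k+O(\delta)\Sigma_t$.

Fix $f\in\prod_i\Gamma_{ti}$. Let $f_i^k=f_i$ if $|f_i|M_{ki}\ge\delta$, and $f_i^k=0$ otherwise. By (a), $f^k$ is available at time $k$, and $f^t=f$. Put $\sigma_k=\max_{w\in Y_k}f^k\cdot w$. Linear programming duality gives a vector $g_k$ with
$$f^k\cdot w-g_k\cdot(x-\bar x)\le\sigma_k-2\delta\|g_k\|_1\qquad\text{on }R_k.\tag{12}$$
Evaluating (12) at the point found above gives $\delta\|g_k\|_1\le2\sum_i|f_i|m_{ki}$. So $s_k=g_1+\dots+g_k$ satisfies $\|s_k\|_\infty\le2q/\delta$.

*Propagation.* The function
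$$b_k(g)=\max_{(x,w)\in Q_k}\big[f^k\cdot w-g\cdot(x-\bar x)\big]$$
is convex, and $2$-Lipschitz for $\|\cdot\|_1$. For $g\in\mathcal G$, the definition of the hull and (12) give
$$b_k(g)\le b_{k-1}(g-g_k)+\sigma_k-2\delta\|g_k\|_1+\tau_k,\tag{13}$$
where $\tau_k=\sum_i|f_i^k-f_i^{k-1}|M_{k-1,i}$. Each coordinate switches on at most once, so $\sum_k\tau_k\le q\delta$.

We claim that, for all $g\in\delta^2\mathbb Z^r$,
$$b_k(g)\le\delta^{-1}\|g-s_k\|_2^2+r\delta+\sum_{j\le k}(\sigma_j+\tau_j).\tag{14}$$
For $k=0$ this follows from $b_0(g)\le2\|g\|_1$. For the induction step there are two cases.

If $g\in\mathcal G$, round each coordinate of $g-g_k$ randomly, without bias, to an adjacent multiple of $\delta^2$. Since $g$ is a lattice point, the total variance is at most $\delta^2\|g_k\|_1$. Jensen's inequality and (14) at time $k-1$ then bound $b_{k-1}(g-g_k)$, with the extra term $\delta\|g_k\|_1$. The negative term in (13) absorbs it.

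If $g\notin\mathcal G$, clip its coordinates to obtain $g^c\in\mathcal G$. Passing from $g^c$ to $g$ increases $b_k$ by at most $2\|g-g^c\|_1$. It increases $\|g-s_k\|_2^2$ by at least this amount, because $|g_i^c|\ge|s_{ki}|+1$ in every clipped coordinate. This proves (14).

*Conclusion.* Take for $g$ a lattice point nearest to $s_t$. Then $f\cdot\bar w\le b_t(g)\le\sum_k\sigma_k+O(\delta)$. Since $\sum_{k,i}|f_i-f_i^k|m_{ki}\le q\delta$, we obtain
$$f\cdot\bar w\le\max\Big\{f\cdot w:w\in\sum_kY_k\Big\}+O(\delta).$$
By (b), this extends to all $f$ with $|f_i|\le1/M_{ti}$. Thus $\bar w$ is within $O(\delta)$ of $\sum_kY_k$ in the norm $\sum_i|w_i|/M_{ti}$, whose unit ball lies in $\Sigma_t$. $\Box$

**Lemma 4.** The parallel models with $D_k=D=[-1,1]^r$ form a tame class.

**Proof:** Let $\mathfrak W(q,j)$ be the subclass in which $W_k=W_k^1+W_k^2$, with $W_k^1$ an axis-parallel box in the first $j$ coordinates and $W_k^2$ a body in the others. Lemma 3 covers $j=q$. For $j<q$, we deduce tameness from that of $\mathfrak W(q,j+1)$ and $\mathfrak W(q-1,0)$.

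A set $Y\subset\mathbb R^q$ used as a summand stands for $\{0\}\times Y$. Such summands move freely between the terms of a $\boxplus$-sum.

*Epochs.* Let $c(w)=w_{j+1}$. Let $\omega_k$ maximize $c$ on $W_k^2$, and put $m_k=c(\omega_k)$ and $M_k=\sum_{i\le k}m_i$. Epoch $e$ starts at time $s_e$, where $s_1=1$ and $s_{e+1}$ is the first $k$ with $M_k>M_{s_e}/\delta$. With $s_0=0$, define
$$a_e=\sum_{s_{e-1}<k\le s_e}\omega_k,\qquad\mu_e=c(a_e)\ge M_{s_e}/2,\qquad I_e=[-a_e,a_e],\qquad\Pi_ew=w-\frac{c(w)}{\mu_e}a_e.$$
The vectors $a_e$ use disjoint sets of times, so
$$I_1+\dots+I_e\subseteq\Sigma_{s_e}.\tag{15}$$

*The current epoch.* For $k$ in epoch $e$, put $\tilde W_k=W_k^1+(m_k/\mu_e)I_e+\Pi_eW_k^2$. Then
$$W_k\subseteq\tilde W_k\subseteq W_k+2(m_k/\mu_e)I_e,$$
and the numbers $m_k/\mu_e$ sum to at most $2/\delta$ over the epoch. When the $(j+1)$th basis vector is replaced by $a_e$, the model $D\times\tilde W_k$ belongs to $\mathfrak W(q,j+1)$.

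Take a $\delta^2$-enclosure of $R_{s_e},R_{s_e+1},\dots$ for this model. Intersect it with $D\times\mathbb R^q$ and add $6\delta I_e$. The resulting sets $Z_{e,k}$ satisfy
$$R_{s_e}+6\delta I_e\subseteq Z_{e,s_e},\qquad Z_{e,k-1}\boxplus R_k\subseteq Z_{e,k}\ \ (k>s_e),\qquad Z_{e,k}\subseteq R_{s_e:k}[\delta]+10\delta I_e.\tag{16}$$

*Old epochs.* For a completed epoch, let $Z_e$ be the last of these sets, $\Sigma^e$ the sum of its $W_k$, and $\hat\Sigma^e$ the surrogate of the sum of its $\tilde W_k$. Once epoch $e+2$ has started, we have on $Z_e$
$$|c|\le3M_{s_{e+1}}\le6\delta\mu_{e+2}.$$
At that time, apply $\Pi_{e+2}$ to the $w$-part of $Z_e$ and call the result $\check Z_e$. Then
$$Z_e\subseteq\check Z_e+6\delta I_{e+2},\qquad\check Z_e\subseteq Z_e+6\delta I_{e+2}.\tag{17}$$
The sets $\check Z_e$ form a centered instance of the model $D\times\check W_e$ in $\mathbb R^r\times\ker c$, where
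$$\check W_e=\Pi_{e+2}(2\hat\Sigma^e+I_e)\subseteq4\Sigma^e+O(1/\delta)I_e+I_{e+2}.\tag{18}$$
This model belongs to $\mathfrak W(q-1,0)$. Let $\check F_e$ be a $\delta^2$-enclosure for it.

*Assembly.* For $k$ in epoch $e$, put
$$Q_k=\check F_{e-2}\boxplus Z_{e-1}\boxplus Z_{e,k},\tag{19}$$
omitting terms with a nonpositive index. This set is scheduled at time $k$. The inclusion $Q_{k-1}\boxplus R_k\subseteq Q_k$ follows from (16) within an epoch, and from (16) and (17) at the start of one.

By (17) and (18), the enlarged term of epoch $i$ in $\check F_{e-2}$ lies in
$$Z_i+O(\delta)\big(D\times(\Sigma^i+I_i+I_{i+2})\big).$$
Hence (16) and (6) give $Q_k\subseteq R_{1:k}[O(\delta)]+O(\delta)(I_1+\dots+I_e)$. By (15) and (6), this is contained in $R_{1:k}[O(\delta)]$. $\Box$

**Lemma 5.** The parallel models of any given dimensions form a tame class.

**Proof:** Let $\mathfrak D(r,j)$ be the subclass in which $D_k=D^1+D_k^2$, with $D^1$ the unit cube in the first $j$ coordinates and $D_k^2$ a body in the others. Lemma 4 covers $j=r$. For $j<r$, we deduce tameness from that of $\mathfrak D(r,j+1)$ and $\mathfrak D(r-1,0)$.

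*Epochs.* Let $v$ be the $(j+1)$th basis vector and $\nu_k=\max\{t:tv\in D_k^2\}$. Put $s_1=1$, and let $s_{e+1}$ be the first $k>s_e$ with $\nu_k<\delta\nu_{s_e}$. Put $v_e=\nu_{s_e}v$ and $J_e=[-v_e,v_e]$. For $k$ in epoch $e$,
$$\delta J_e\subseteq D_k,\qquad J_{e+2}\subseteq\delta^2J_e\subseteq\delta D_k.\tag{20}$$
Choose a functional $c_e$ of the last $r-j$ coordinates with $c_e(v_e)=1$ and $|c_e|\le1$ on $D_{s_e}$. Let $S_e$ be the slab $|c_e(x)|\le1$, taken in $\mathbb R^r$ or in $\mathbb R^r\times\mathbb R^q$ as appropriate. Note that $R_{s_e}\subseteq S_e$.

*The current epoch.* With $\Pi_ex=x-c_e(x)v_e$, put $\tilde D_k=D^1+J_e+\Pi_e(D_k^2\cap S_e)$. Then
$$D_k\cap S_e\subseteq\tilde D_k\subseteq\big((3/\delta)D_k\big)\cap S_e.$$
In a basis adapted to $v_e$ and $\ker c_e$, the model $\tilde D_k\times W_k$ belongs to $\mathfrak D(r,j+1)$. Take a $\delta^2$-enclosure of the sets $R_k\cap S_e$ for this model, and intersect it with $S_e$. The resulting sets satisfy
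$$R_{s_e}\subseteq Z_{e,s_e},\qquad Z_{e,k-1}\boxplus R_k\subseteq Z_{e,k}\ \ (k>s_e),\qquad Z_{e,k}\subseteq R_{s_e:k}[3\delta]\cap S_e.\tag{21}$$

*Old epochs.* For a completed epoch, let $Z_e$ be the last of these sets. Let $\Delta^e$ be the intersection of its $D_k$ and $\Sigma^e$ the sum of its $W_k$. The surrogates of the modified model satisfy
$$Z_e\subseteq2\hat\Delta^e\times2\hat\Sigma^e,\qquad\hat\Delta^e\subseteq(6/\delta)\Delta^e\cap2S_e,\qquad\hat\Sigma^e\subseteq2\Sigma^e.$$
At time $s_{e+2}$, pass $Z_e\cap S_{e+2}$ and $(2\hat\Delta^e\cap S_{e+2})\times2\hat\Sigma^e$ to the quotient by the fixed line $\mathbb Rv$. As $e$ varies, this gives a centered instance and its model in $\mathfrak D(r-1,0)$. Let $\check F_e$ be the preimage of a $\delta^2$-enclosure.

*Assembly.* Define $Q_k$ by (19). The inclusion $Q_{k-1}\boxplus R_k\subseteq Q_k$ follows from (21). At $k=s_{e+1}$ we also use $R_k\subseteq S_{e+1}$, which allows $Z_{e-1}$ to be replaced by $Z_{e-1}\cap S_{e+1}$.

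Now let $(x,w)\in Q_k$, with $k$ in epoch $e$. Then $w=w_1+\dots+w_e$, where $(x,w_e)\in Z_{e,k}$, $(x,w_{e-1})\in Z_{e-1}$ and, for $i\le e-2$,
$$(x,w_i)\in(Z_i\cap S_{i+2})+\delta^2\big((2\hat\Delta^i\cap S_{i+2})\times2\hat\Sigma^i\big)+(t_iv_{i+2},0)\tag{22}$$
for some real $t_i$.

We show by downward induction that $|c_i(x)|\le2$. This holds for $i=e$ and $i=e-1$ by (21). If it holds for $i+2$, applying $c_{i+2}$ to (22) gives $|t_i|\le4$. Applying $c_i$ then gives $|c_i(x)|\le1+4\delta^2+4\delta^2\le2$.

Hence all $|t_i|\le4$. By (20) and (22), $(x,w_i)\in Z_i+O(\delta)(\Delta^i\times\Sigma^i)$. Finally, (21) and (6) give $(x,w)\in R_{1:k}[O(\delta)]$. $\Box$

### Chain models

**Lemma 6.** The chain models in $\mathbb R^n$ in which every $T_k$ is a body form a tame class.

**Proof:** We use induction on $n$, the case $n=0$ being trivial. The induction step has five parts.

**1st - Normal form.** For $k\ge1$, let $D$ be the projection of $T_k$ on the first factor, and let $W=\{w:(0,w)\in T_k\}$. Lift the basis of Lemma 1(ii) for $D$ to points of $T_k$. This defines a linear map $\Phi_k$ with $(x,\Phi_kx)\in nT_k$ for $x\in D$. Add $tI$ to $\Phi_k$, choosing $t$ so that $tD\subseteq W$ and the sum is invertible. One of any $n+1$ small trial values works. Then
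$$T_k\subseteq\{(x,\Phi_kx+w):x\in D,\ w\in(n+2)W\}\subseteq(2n+3)T_k.$$

Enlarging a model by a factor $O(1)$ does not affect the conclusion. So we may replace $T_k$ by the middle set, and replace $D$ and $(n+2)W$ by parallelotopes using Lemma 1(ii). After the change of coordinates $x_k\mapsto(\Phi_k\cdots\Phi_1)^{-1}x_k$, we have
$$T_k=\{(x,x+w):x\in D_k,\ w\in W_k\}$$
with parallelotopes $D_k$ and $W_k$.

**2nd - Enclosure of an epoch.** Let an epoch start at time $s$, the first one at $s=1$. Run the scheduler of Lemma 5 on the parallel model $2D_k\times W_k$, $k\ge s$. Let $\Delta_k$ and $\Sigma_k$ now denote the intersection of the $D_i$ and the sum of the $W_i$ over $s\le i\le k$. After halving the first surrogate, we have (11).

The epoch ends at the first time $t$, if any, with $\hat\Sigma_t\not\subseteq\delta\hat\Delta_t$. The next one starts at $t+1$. Thus
$$\Sigma_k\subseteq2\delta\Delta_k\quad(s\le k<t),\qquad\Sigma_t\not\subseteq\tfrac\delta2\hat\Delta_t.\tag{23}$$

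The sets
$$\tilde R_k=\{(x,w):(z,z+w)\in R_k\text{ for some }z\in x+4\delta D_k\}$$
form a centered instance of the parallel model. Let $Q_k$ be a $\delta$-enclosure of it. Its $w$-part lies in $2\Sigma_k$. Define
$$G_k=\{(x,x+w):(x,w)\in Q_k\}\quad(s-1\le k<t),\qquad G_t=G_{t-1}*\operatorname{hull}_L(R_t),$$
where $L$ is given by Lemma 1(iii) for $T_t$. These links are scheduled, and $G_{s-1}$ is the identity. We claim that
$$G_{k-1}*R_k\subseteq G_k\subseteq R_{s:k}[10\delta]\qquad(s\le k\le t).\tag{24}$$

For $k<t$, the first inclusion holds because $2\Sigma_{k-1}\subseteq4\delta D_k$. For the second, write a point of $Q_k$ as $(x,\sum_i\omega_i)$ with $(x,\omega_i)\in\tilde R_i+\delta(2D_i\times W_i)$. Put $x_i=x+\omega_s+\dots+\omega_i$. By (23), $x_{i-1}-x\in4\delta D_i$. The three displacements $4\delta D_i$, $2\delta D_i$ and $4\delta D_i$ add up to give $(x_{i-1},x_i)\in R_i[10\delta]$. The case $k=t$ follows from the definition of $G_t$.

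**3rd - Factorization of a completed epoch.** With $\hat\Sigma_{s-1}=\{0\}$, define the body
$$S=\{(z-\sigma,\ z+\omega):z\in\hat\Delta_t,\ \sigma\in\hat\Sigma_{t-1},\ \omega\in W_t\}.$$
Then
$$T_{s:t}\subseteq2S\subseteq6T_{s:t}.\tag{25}$$
For the first inclusion, take $z=x_{t-1}$ on a trajectory of the model. By (23), $z\in2\Delta_t$. For the second, write $\sigma=\sum_{s\le i<t}\omega_i$ with $\omega_i\in2W_i$. By (23), the states $x_{k-1}=z-\sum_{k\le i<t}\omega_i$ lie in $3D_k$, so $S\subseteq3T_{s:t}$.

Again by (23), one of $\hat\Sigma_{t-1}$ and $W_t$ is not contained in $\frac\delta4\hat\Delta_t$. Hence some boundary point $v$ of $\hat\Delta_t$ lies in $\frac4\delta\hat\Sigma_{t-1}$ or in $\frac4\delta W_t$. Choose a functional $c$ with $c(v)=1$ and $|c|\le1$ on $\hat\Delta_t$. Define
$$U=4\{(z+\tau v-\sigma,\ z)\},\qquad V=4\{(z,\ z+\tau'v+\omega)\},$$
where the variables range over $z\in2\hat\Delta_t\cap\ker c$, $|\tau|,|\tau'|\le1$, $\sigma\in\hat\Sigma_{t-1}$ and $\omega\in W_t$. These links are scheduled, and they meet in the $(n-1)$-dimensional space $\ker c$.

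Decomposing the points of $\hat\Delta_t$ along $v$ and $\ker c$ shows that $4S\subseteq U*V$. Conversely, $(\tau'-\tau)v$ can be absorbed into $\sigma$ or into $\omega$, so $U*V\subseteq(36/\delta)S$. Together with (24) and (25), this gives
$$G_t\subseteq2T_{s:t}\subseteq U*V\subseteq O(1/\delta)\,T_{s:t}.\tag{26}$$
For epoch $e$, denote $G_t,S,U,V$ by $G^e,S^e,U^e,V^e$.

**4th - Periodic cuts.** Put $\ell=\delta^{-2}$ and fix a phase $\phi\in\{1,\dots,\ell\}$. Call epoch $e$ *cut* if $e\equiv\phi\pmod\ell$. Form a modified chain by replacing the links of each completed cut epoch by $U^e,V^e$, in both the model and the instance. The spaces between $U^e$ and $V^e$ divide this chain into *stretches*.

We define a scheduled set $Y_e$ that encloses the current stretch up to the end of epoch $e$, and a companion $\bar Y_e$ that depends only on the model.

- Initially $\bar Y_0=T_0$, and $Y_0\subseteq R_0[\delta]$ is the hull of $R_0$ from Lemma 1(iii).
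- If $e$ is not cut, put $\bar Y_e=\bar Y_{e-1}*(2S^e)$. Let $Y_e$ be the hull of $Y_{e-1}*G^e$ from Lemma 1(iii), for the body $2\bar Y_e$ and accuracy $\delta/(12\ell)$.
- If $e$ is cut, output $\check R=Y_{e-1}*U^e$ and $\check T=2(\bar Y_{e-1}*U^e)$. Restart with $Y_e=\bar Y_e=V^e$.

The links $U^e$ and $V^e$ contain $(z,z)$ for small $z\in\ker c$, and every completed stretch contains $T_0$ or some $S^e$. So all the sets $\check T$, and the sets $\bar Y_e$ for uncut $e$, are bodies.

Along the current stretch up to the end of epoch $e$, let $\Theta_e$ be the composition of the model links. Let $\Omega_e[a]$ be the composition of the instance links enlarged by $a$. Then $\Omega_e[a]\subseteq(1+a)\Theta_e$. By (25) and the scaling rule in (1), $\Theta_e\subseteq\bar Y_e\subseteq6\Theta_e$.

After $m<\ell$ uncut epochs of a stretch,
$$Y_e\subseteq\Omega_e[10\delta+m\delta/\ell].\tag{27}$$
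Indeed, by induction and (24), $Y_{e-1}*G^e\subseteq\Omega_e[10\delta+(m-1)\delta/\ell]\subseteq2\bar Y_e$. So Lemma 1(iii) applies, the hull adds at most $(\delta/\ell)\Theta_e$, and (6) gives (27).

The outputs $\check R$ therefore form a centered instance of the chain model $\check T$ in dimension $n-1$. By (27) and (1), each $\check R+\delta\check T$ lies in the composition of its stretch enlarged by $23\delta$. The induction hypothesis provides a $\delta$-enclosure of this chain.

For $k$ in epoch $e$, let $\check F$ be the member of that enclosure belonging to the last cut before $e$, and put
$$F_k^\phi=\check F*Y_{e-1}*G_k,\qquad F_0^\phi=Y_0.$$
The factor $\check F$ is omitted if there has been no cut. These sets are scheduled. They satisfy $F^\phi_{k-1}*R_k\subseteq F_k^\phi$ by (24), by the definition of $Y_e$, and, at cuts, by $G^e\subseteq U^e*V^e$.

**5th - Averaging.** Each point of $F_k^\phi$ is the end of a trajectory of the modified chain enlarged by $23\delta$. By (26), the cut epochs can be filled in. This gives a trajectory $x_0,\dots,x_k$ with $x_0\in R_0[23\delta]$, whose $j$th step lies in $R_j[23\delta]$ outside the cut epochs. Inside them, it lies in $O(1/\delta)T_j\subseteq R_j[O(1/\delta)]$, because $0\in R_j$.

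Put $F_k=\bigcap_\phi F_k^\phi$. This set is scheduled, and $F_{k-1}*R_k\subseteq F_k$. A point of $F_k$ is the end of $\ell$ such trajectories, one for each phase, and every epoch is cut in exactly one phase. By convexity, their average has its $j$th step in
$$R_j\big[23\delta+O(1/(\delta\ell))\big]=R_j[O(\delta)].$$
Hence $(F_k)$ is an $O(\delta)$-enclosure. $\Box$

**Proof of Proposition 1:** The lower inclusion is immediate from (7). For the upper one, we remove the two restrictions of Lemma 6 and then account for the resources.

**1st - Degenerate or unbounded links.** Put $E_k=T_{0:k}$ and $\mathcal V_k=\operatorname{span}E_k$. Suppose that the scheduler has symmetric polytopes $\hat E_k$ with $E_k\subseteq\hat E_k\subseteq2E_k$. Let $\bar E_k$ be the sum of $\hat E_k$ and a body of $\mathcal V_k^\perp$. Define $R_0'=R_0$, $T_0'=T_0+\bar E_0$, and
$$R_k'=R_k\cap(2\hat E_{k-1}\times\mathbb R^n),\qquad T_k'=\big[T_k\cap(2\hat E_{k-1}\times\mathbb R^n)\big]+2^{-k}(\bar E_{k-1}\times\bar E_k).$$
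The bracket lies in $4E_{k-1}\times4E_k$, so every $T_k'$ is a body. Let $F_k'$ be a $\delta$-enclosure from Lemma 6, and put $F_k=F_k'\cap\mathcal V_k$.

Take a trajectory of the links $R'_j+\delta T_j'$ that ends in $F_k$, and project its $j$th state orthogonally onto $\mathcal V_j$. The endpoint is unchanged. The projected states satisfy $x_0\in R_0[3\delta]$ and
$$(x_{j-1},x_j)\in R_j[\delta]+2^{1-j}\delta\,(E_{j-1}\times E_j).$$
Two applications of (6) show that $x_{j-1}\in R_{0:j-1}[a]$, with $a\ge\delta$, implies $x_j\in R_{0:j}[a+2^{2-j}\delta]$. Hence
$$F_k\subseteq R_{0:k}[7\delta]\subseteq2E_k.$$
It follows that $F_k*R_{k+1}=F_k*R_{k+1}'\subseteq F_{k+1}$. So $(F_k)$ is a $7\delta$-enclosure.

The sets $\hat E_k$ are obtained along the way. Put $\hat E_0=T_0$. Run (7) on $R=T$ up to time $k$, which gives a set between $E_k$ and $2E_k$ by what was just proved. Its image under $T_{k+1}$, intersected with the negative of that image, serves as $\hat E_{k+1}$. Thus the class of all chain models is tame.

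**2nd - Instances that are not centered.** Adjoin a constant state $\gamma$, and define
$$\begin{aligned}
R_k^+&=\{((x,\gamma),(x',\gamma)):\ \delta\le\gamma\le1,\ (x,x')\in R_k[\gamma]\},\\
T_k^+&=\{((x,\gamma),(x',\gamma)):\ |\gamma|\le1,\ (x,x')\in3T_k\},
\end{aligned}$$
with the analogous sets at $k=0$. Then $R_k^+-R_k^+\subseteq T_k^+$. Take the normals of accuracy $\delta$ for the model $T^+$, and let $\Lambda_k^+$ be the corresponding recursion (7). Obtain $\mathbb L_k$ by deleting the column of $\gamma$. The slice of $\Lambda_k^+$ at $\gamma=\delta$ has normals $\mathbb L_k$, so $\Lambda_k\times\{\delta\}\subseteq\Lambda_k^+$ by induction.

We prove that $\Lambda_k\subseteq R_{0:k}[5\delta]$, also by induction. Assume that $\Lambda_k\ne\emptyset$. Then $\Lambda_{k-1}*R_k$ is nonempty, or $R_0$ is nonempty if $k=0$. By the induction hypothesis, $R_{0:k}[1]\ne\emptyset$. So $R^+$ has a trajectory up to time $k$, with $\gamma=1$.

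Subtracting this trajectory gives a centered instance up to time $k$. Since (7) commutes with translations, $\Lambda_k^+\subseteq R^+_{0:k}[\delta]$. A trajectory of the links $R_j^+[\delta]$ that ends with $\gamma=\delta$ has $\gamma=\delta$ throughout. The $x$-part of its $j$th step therefore lies in $R_j[2\delta]+3\delta T_j=R_j[5\delta]$, as claimed. Take $1/\delta=\lceil30/\varepsilon\rceil$.

**3rd - Resources.** The depth of the inductions in Lemmas 4–6 is bounded in terms of $n$. Each level at most squares the accuracy parameter and increases the number of rows polynomially. The final number of rows is therefore $\delta^{-O(1)}$.

Each scheduler runs at most $\ell+1$ schedulers of classes earlier in the induction. Apart from these, it stores running sums of vectors and scalars, a change of coordinates, the surrogates and normals of the last few epochs, and the sets $\bar Y_e$, each a composition of at most $\ell$ sets. All of these have descriptions of size bounded independently of $k$. Every choice above is made by linear algebra, linear programming or enumeration of vertices of such sets. So the memory and the work per step are bounded independently of $k$. $\Box$

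### The control law

**Proof of Theorem 2:** The proof has three parts.

**1st - Convexity.** We use the familiar fact that inputs only translate the estimation sets (compare [12]). Fix a position at time $k$, and put
$$\xi_k=0,\qquad\xi_{j+1}=A(\alpha_j)\xi_j+B(\alpha_j)u_j,\qquad\tilde y_j=y_j-C(\alpha_j)\xi_j.$$
By (5) and (7), $\Lambda_j=\xi_j+\tilde\Lambda_j$, where $\tilde\Lambda_j$ depends only on the position and on the later values of $(\alpha,\tilde y)$. In these variables, the legal moves of the opponent form a tree that does not depend on the inputs.

A strategy assigns an element of $\mathcal U$ to each node of the tree. Condition (9) at a node is a closed convex condition on finitely many of these elements. By Tychonoff's theorem, the strategies that are always certified form a compact convex set. Its projection on the first move is $\mathcal A_k$. Thus (10) has a unique solution whenever $\mathcal A_k\ne\emptyset$.

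**2nd - Initial feasibility.** Let $\kappa$ be a causal law that is admissible with margin $\varepsilon$. Starting from any $(\alpha_0,y_0)$ with $\Lambda_0\ne\emptyset$, play $\kappa$ on the record produced by the opponent.

At each time, $\emptyset\ne\Lambda_k\subseteq\mathcal I_k^\varepsilon$ by Theorem 1. This holds even if the record is inconsistent with the original bounds. Every $x\in\Lambda_k$ is therefore the state of a trajectory that obeys the enlarged bounds and generates this record. That trajectory is a closed-loop trajectory of $\kappa$. Hence the move of $\kappa$ satisfies (9) at all times, and the initial position has a safe input.

**3rd - Closed loop.** Under the bounds (3), the true state lies in $\Lambda_k$ by (8). So the plant always makes a legal move. After a safe input and a legal move, the remainder of the witnessing strategy shows that the new position has a safe input. Therefore (10) is defined at all times. Its inputs are certified, and (9) together with $x_k\in\Lambda_k$ gives (4). $\Box$
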